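# Percolation Bounds on Maximal Leakage over Arbitrary Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal leakage measures how much an observation improves the chance of guessing any function of a secret $X$. Mutual information over a Bayesian network is known to be controlled by site percolation. That argument does not apply to maximal leakage, which need not contract at a noisy node, and the available bounds either restrict the source or the channels, or lose a factor exponential in the size of the network. In this paper, we prove a percolation bound on maximal leakage for every finite Bayesian network. Let each node be open with probability equal to its Kullback-Leibler (KL) contraction coefficient plus any fixed $\delta>0$. We show that the leakage from $X$ to a set $V$ is at most the square root of the probability of an open path from $X$ to $V$, times a polynomial in the number of nodes and the largest local leakage exponent. Alphabet sizes do not enter. In particular, maximal leakage vanishes at logarithmic depth all the way up to the Evans-Schulman threshold. For layered networks, we reduce the prefactor to a constant times the width. Finally, examples show that the threshold and the square root are optimal, and that neither $\delta$ nor a polynomial prefactor can be removed.

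## I. Introduction

A secret $X$ often reaches an observer only after passing through many noisy components. How much can the observer learn, given the way the components are wired and a bound on each one? When the concern is guessing, the standard measure is maximal leakage [2]. It is the logarithm of the largest factor by which an observation $Y$ increases the probability of guessing a randomized function of $X$. For finite alphabets and a prior of full support, it equals

$$\mathcal L(X\to Y)=\log\sum_y\max_x P_{Y|X}(y|x).\tag{1}$$

We model the system as a Bayesian network with source $X$ and topologically sorted nodes $[N]\triangleq\{1,\dots,N\}$:

$$P(y_1,\dots,y_N|x)=\prod_{u=1}^N W_u(y_u|y_{\mathrm{pa}(u)}).\tag{2}$$

Here $\mathrm{pa}(u)$ is the set of parents of $u$, which may include $X$. The observer sees $Y_V=(Y_u)_{u\in V}$ for a non-empty set $V\subseteq[N]$, and we write $\mathcal L(X\to V)$ for the resulting leakage.

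For mutual information, the question was answered by Evans and Schulman [3] and by Polyanskiy and Wu [4]. Keep each node independently with probability equal to the KL contraction coefficient of its channel. Then the fraction of information that reaches $V$ is at most the probability that a path from $X$ to $V$ survives. Makur and Singh [1] sought a parallel theory for maximal leakage. They obtained a recursion for channels that admit a certain coupling, and raised the problem of treating general channels.

The difficulty is that maximal leakage need not contract at all in one step. Let $W$ be the $q$-ary channel, $q\ge3$, whose output is uniform over the letters different from its input. Its KL contraction coefficient is at most $1/(q-1)$. Nevertheless, $W$ and the cascade $W^2$ have the same maximal leakage, $\log\frac q{q-1}$.

*Main Contributions:* We show that percolation controls maximal leakage in spite of this. If every local channel has leakage at most $\log t$, then for every $\delta\in(0,1]$,

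$$\mathcal L(X\to V)\le(5Nt)^{C_\delta}\sqrt{\mathrm{perc}_{\eta+\delta}(V)}.$$

Here $C_\delta$ depends only on $\delta$, and $\mathrm{perc}_{\eta+\delta}(V)$ is the percolation probability of [4] with each site probability increased by $\delta$ (Theorem 2). The graph, the channels, and the finite alphabets are arbitrary. We deduce upper and lower percolation bounds on the worst leakage that a given graph permits under given local leakage constraints (Corollary 1). We also obtain a sharper estimate for layered networks (Theorem 3). Our main tool is a strong data processing inequality that remains valid when the output does not follow the law of the channel (Theorem 1).

### A. Related Literature

Maximal leakage grew out of quantitative information flow [5]. Its operational definition and basic properties are given in [2], and it yields generalization bounds for adaptive data analysis [6]. For a binary source, it is a function of a total variation (TV) distance. In that case the TV bounds of [4] apply directly, and Issa and Wagner proved an adaptive composition theorem [7].

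The closest work is [1]. Its recursion adds one observed node at a time. It assumes that the second largest entries of the columns sum to at most one, both for the new local channel and for the composite channel built so far. Each step multiplies the accumulated bound by the exponentiated leakage of the new node, so iteration gives a prefactor exponential in $|V|$. Moreover, the correction term in its explicit form is estimated through Doeblin coefficients [8], which vanish for channels such as $W$ above. One can instead pass from TV distance to maximal leakage, but this costs a factor equal to the size of the input or output alphabet, which is again exponential in general. Contraction coefficients of Rényi divergences do not close the gap, since for every order above one they equal one whenever two rows have different supports [9].

Our proof borrows several ideas. Peeling off the last node comes from [3], [4]. Changing the measure and charging a divergence for the change is familiar from strong converses [10] and from the entropic form of hypercontractivity [11]. We use sprinkling [12], and a randomly chosen level in the spirit of low-revealment algorithms [13]. Finally, our division of the network into two halves is modeled on the Grothendieck-Pietsch theorem that a product of two 2-summing operators is nuclear [14]; see [15] for the connection between summing norms and channels.

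## II. Background and Preliminaries

All alphabets are finite and all logarithms are natural. For $A\subseteq[N]$, let $A_{<u}\triangleq A\cap[u-1]$ and $\mathrm{pa}(A)\triangleq\bigcup_{u\in A}\mathrm{pa}(u)$. We write $Y_{<u}$ for $Y_{[u-1]}$. Following [1], the *leakage exponent* of a channel $W$ is

$$\tau_{\max}(W)\triangleq\sum_y\max_z W(y|z).$$

Normalizing the column maxima gives a probability mass function (PMF) $\nu$ with

$$W(y|z)\le\tau_{\max}(W)\,\nu(y)\quad\text{for all }y,z.\tag{3}$$

We delete letters that are never output, so that $\nu>0$. If $\tau_{\max}(W_u)\le t$ for all $u$, then (2) and (3) give

$$\mathcal L(X\to V)\le N\log t.\tag{4}$$

*Contraction and Percolation:* For an $f$-divergence $D_f$, let $\eta_f(W)$ be the least constant such that $D_f(PW\|P'W)\le\eta_f(W)D_f(P\|P')$ for all input PMFs $P,P'$. The KL and TV cases are denoted $\eta_{\mathrm{KL}}$ and $\eta_{\mathrm{TV}}$. The latter is the largest TV distance between two rows of $W$.

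Given non-negative numbers $p=(p_u)$, declare each node $u$ *open* independently with probability $\min\{1,p_u\}$. The source is always open. A directed path is open if all its nodes are, and a single node counts as a path. Let $\mathrm{perc}_p(V)$ be the probability of an open path from $X$ to $V$.

**Proposition 1** (Contraction Coefficients [4, Theorems 1, 3, 5, 8], [16]).

1. *For every channel, $\eta_{\mathrm{KL}}\le\eta_{\mathrm{TV}}$.*
2. *For $0<s\le1$, the operator convex function $f(r)=r^{1+s}-1$ has $\eta_f=\eta_{\mathrm{KL}}$.*
3. *If $\eta_u\ge\eta_{\mathrm{KL}}(W_u)$ for all $u$, then $\eta_{\mathrm{KL}}(P_{Y_V|X})\le\mathrm{perc}_\eta(V)$. The same holds with TV in place of KL throughout.*

We also use

$$\eta_{\mathrm{TV}}(W)\le\sqrt{\eta_{\mathrm{KL}}(W)},\qquad\eta_{\mathrm{TV}}(W)\le\tau_{\max}(W)-1.\tag{5}$$

To see this, let $P,P'$ be two rows of $W$. Apply part 2 with $s=1$ to a point mass and the uniform PMF on the two corresponding inputs. This gives $\eta_{\mathrm{KL}}\ge\chi^2(P\|\frac{P+P'}2)\ge\|P-P'\|_{\mathrm{TV}}^2$. The second inequality follows from $\sum_y\max\{P(y),P'(y)\}=1+\|P-P'\|_{\mathrm{TV}}$.

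## III. Strong Data Processing under a Change of Measure

In this section, we compare the information carried by an input $Z$ and an output $U$ when $U$ is *not* generated from $Z$ by the channel $W$. General graphs require us to do this for an arbitrary selection of terms from a chain rule.

Let $S_0,\dots,S_m,U$ have any joint PMF $Q$. Let $Z$ be a function of $S\triangleq(S_0,\dots,S_m)$, and let $W$ be a channel from the alphabet of $Z$ to that of $U$. For a set $M\subseteq[m]$ of *marked* indices, define

$$\mathcal J(\,\cdot\,)\triangleq\sum_{i\in M}I(\,\cdot\,;S_i\,|\,S_0,\dots,S_{i-1}),\qquad\Delta\triangleq\mathbb E\left[\log\frac{Q(U|S)}{W(U|Z)}\right],$$

where everything is computed under $Q$. The quantity $\Delta\ge0$ is the conditional divergence of the actual law of $U$ from the law prescribed by $W$.

**Theorem 1** (Strong Data Processing under a Change of Measure). *Suppose that $\tau_{\max}(W)\le t$ and $\Delta<\infty$. Then, for all $\delta\in(0,1]$ and $R\ge1$,*

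$$\mathcal J(U)\le\log t+\Delta,\tag{6}$$

$$\mathcal J(U)\le\mathcal J(Z)+\Delta,\tag{7}$$

$$\mathcal J(U)\le\Big(\eta_{\mathrm{KL}}(W)+\frac\delta2\Big)\mathcal J(Z)+R\Delta+te^{2-\delta R/6}.\tag{8}$$

The proof is in Appendix A. Inequality (8) recovers almost the full KL contraction. Its additive error is exponentially small in $R$, but it charges $R\Delta$ in place of $\Delta$. We will therefore use it at each node with probability at most $1/R$.

## IV. Percolation Bounds over Bayesian Networks

We now state the main result. Here $\eta+\delta$ denotes the vector $(\eta_u+\delta)_{u\in[N]}$.

**Theorem 2** (Percolation Bounds on Maximal Leakage). *Consider any Bayesian network (2) with $\tau_{\max}(W_u)\le t$ for all $u$, and any non-empty $V\subseteq[N]$. Let $\delta\in(0,1]$ and*

$$\Gamma\triangleq(5Nt)^{(28/\delta)\log(2/\delta)}.$$

1. *If $\eta_u\ge\eta_{\mathrm{KL}}(W_u)$ for all $u$, then $\ \mathcal L(X\to V)\le\Gamma\sqrt{\mathrm{perc}_{\eta+\delta}(V)}$.*
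2. *If $\eta_u\ge\eta_{\mathrm{TV}}(W_u)$ for all $u$, then $\ \mathcal L(X\to V)\le\Gamma^2\,\mathrm{perc}_{\eta+\delta}(V)$.*

By Proposition 1, $\eta_u\ge\eta_{\mathrm{KL}}(W_u)$ in both parts. Let $\rho\triangleq\mathrm{perc}_{\eta+\delta}(V)$. In the same percolation, let $\rho(u,T)$ be the probability of an open path from a node $u$ to a set $T$. Put $p_u\triangleq\min\{1,\eta_u+\delta/2\}$.

The proof uses the following lemma twice. It peels a network in such a way that each node is rarely charged the factor $R$.

**Lemma 1** (Randomized Peeling). *Let $T,F\subseteq K\subseteq[N]$, with $\mathrm{pa}(u)\subseteq K$ for all $u\in K\setminus F$. Let $J$ be a real function on the subsets of $K$ with $J(\emptyset)=0$. Let $R\ge1$ be an integer, and let $\epsilon,\Delta_u\ge0$. Suppose that whenever $u\in K$ and $T_{<u}\subseteq A\subseteq K_{<u}$,*

$$J(A\cup\{u\})\le J(A)+\log t+\Delta_u\qquad\text{if }u\in F,\tag{9}$$

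$$J(A\cup\{u\})\le J(A\cup\mathrm{pa}(u))+\Delta_u\qquad\text{if }u\notin F,\tag{10}$$

$$J(A\cup\{u\})\le(1-p_u)J(A)+p_uJ(A\cup\mathrm{pa}(u))+R\Delta_u+\epsilon\qquad\text{if }u\notin F\cup T.\tag{11}$$

*Then*

$$J(T)\le\sum_{u\in T}\Delta_u+2\sum_{u\in K\setminus T}\Delta_u+N\epsilon+\Big(\frac2\delta\Big)^{R+1}(\log t)\sum_{u\in F}\rho(u,T).$$

*Proof.* Set $\xi_u=1$ for $u\in T$. For $u\in K\setminus T$, let $\xi_u\in\{0,1\}$ be independent with $\mathbb P(\xi_u=0)=p_u$. Define $h(u)=0$ on $T$, and define recursively on $K\setminus T$

$$h(u)\triangleq\min\{h(v)+\xi_v:\ v\in K\setminus F,\ u\in\mathrm{pa}(v)\},$$

with $\min\emptyset=\infty$. Thus $h(u)$ is a first-passage time from $u$ to $T$.

Fix $r\in[R]$ and let $A_N=T$. For $u=N,\dots,1$, form $A_{u-1}$ from $A_u$ by deleting $u$ if it is present, and adding $\mathrm{pa}(u)$ if $u\in K\setminus F$ and $h(u)+\xi_u\le r$. Then $T\cap[u]\subseteq A_u\subseteq K\cap[u]$, so $A_0=\emptyset$. A node $u\in K$ lies in $A_u$ exactly when $h(u)\le r$. Both $A_u$ and $h(u)$ are determined by $(\xi_v)_{v>u}$.

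Condition on these variables and put $A=A_u\setminus\{u\}$. If $u\notin A_u$, then $A_{u-1}=A_u$. Otherwise, there are three cases.

- If $u\in F$, then $A_{u-1}=A$, and we use (9).
- If $u\notin F$ and $h(u)<r$, then $A_{u-1}=A\cup\mathrm{pa}(u)$, and we use (10).
- If $u\notin F$ and $h(u)=r$, then $u\notin T$ and the parents are added with conditional probability $p_u$. We use (11).

Taking expectations and telescoping gives

$$J(T)\le\sum_{u\in K}\Delta_u+\sum_{u\in K\setminus T}(R\Delta_u+\epsilon)\,\mathbb P(h(u)=r)+(\log t)\sum_{u\in F}\mathbb P(h(u)\le R).$$

Average over $r\in[R]$. Since $\sum_r\mathbb P(h(u)=r)\le1$, the middle sum becomes at most $\sum_{u\in K\setminus T}\Delta_u+N\epsilon$.

To bound the last sum, call $v\in K$ open if $\xi_v=0$ or if an independent coin of bias $\delta/2$ succeeds. The nodes are then open independently, with probabilities at most $\min\{1,\eta_v+\delta\}$. If $h(u)\le R$, some path from $u$ to $T$ has at most $R+1$ nodes with $\xi_v=1$. The coins open all of them with probability at least $(\delta/2)^{R+1}$. Hence $\mathbb P(h(u)\le R)\le(2/\delta)^{R+1}\rho(u,T)$. $\square$

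*Proof of Theorem 2.* Write $\mathcal L=\mathcal L(X\to V)$. If $\rho=0$, there is no path from $X$ to $V$, and $\mathcal L=0$. So assume $\rho>0$. Steps 1 to 3 prove the preliminary bound

$$\mathcal L\le13\,tN^2\rho^{\,c},\qquad c\triangleq\frac{\delta}{24\log(2/\delta)},\tag{12}$$

for every network satisfying the hypothesis of part 1. Step 4 improves the exponent.

*Step 1: Splitting the network.* For any $\theta$ with $\rho<\theta\le\delta$, define

$$B\triangleq\{u:\rho(u,V)\ge\theta\},\qquad M\triangleq\mathrm{pa}(B)\setminus B,\qquad G\triangleq B\cup M.$$

Let $\partial B$ be the set of nodes of $B$ that have a parent in $M$. We have $V\subseteq B$ because $\theta\le\delta$. A child $u$ of $X$ has $\rho(u,V)\le\rho<\theta$, so $B$ contains no child of $X$, and $M\subseteq[N]$. Edges may leave $B$, so $X\to Y_M\to Y_V$ need not be a Markov chain.

If $i\in[N]$ is a parent of $u$, then $\rho(i,V)\ge\delta\rho(u,V)$. It follows that

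$$\rho(u,V)\le\theta/\delta\qquad\text{for }u\in\partial B,\tag{13}$$

and that $\rho(u,V)\ge\delta\theta$ for $u\in G$. Increasing events are positively correlated under a product measure [17], so $\mathrm{perc}_{\eta+\delta}(\{u\})\,\rho(u,V)\le\rho$. A union bound over $G$ gives

$$\mathrm{perc}_{\eta+\delta}(G)\le\frac{N\rho}{\delta\theta}.\tag{14}$$

*Step 2: Changing the measure.* Let $\hat x(y_V)$ maximize $P(y_V|x)$ over $x$, and define

$$Q(x,y)\triangleq e^{-\mathcal L}\,P(y|x)\,\mathbf 1\{x=\hat x(y_V)\}.$$

By (1), $Q$ is a PMF. In Steps 2 and 3, all entropies, informations, and expectations refer to $Q$, under which $X$ is a function of $Y_V$. Define

$$D_u\triangleq\mathbb E\log\frac{Q(Y_u|X,Y_{<u})}{W_u(Y_u|Y_{\mathrm{pa}(u)})}\quad(u\in[N]),\qquad D'_u\triangleq\mathbb E\log\frac{Q(Y_u|Y_{G_{<u}})}{W_u(Y_u|Y_{\mathrm{pa}(u)})}\quad(u\in B).$$

Both are finite conditional divergences, since $\mathrm{pa}(u)\subseteq G_{<u}$ for $u\in B$. On the support of $Q$, we have $\mathcal L=\log(P(y|x)/Q(x,y))$. Taking expectations yields

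$$\mathcal L=H(X)-\sum_{u=1}^ND_u.\tag{15}$$

Moreover, for $u\in B$ and $G_{<u}\subseteq A\subseteq[u-1]$,

$$I(X;Y_u|Y_A)\le H(Y_u|Y_{G_{<u}})-H(Y_u|X,Y_{<u})=D_u-D'_u.\tag{16}$$

*Step 3: Two estimates whose divergence terms cancel.* Let $s\triangleq\log(1/\rho)/(4\log(2/\delta))$, so that $\rho^c=e^{-\delta s/6}$. If $s<3$, then $\rho^c>e^{-1/2}$, and (12) follows from (4). Otherwise $\rho\le(\delta/2)^{12}$, and we may take

$$\theta=\sqrt\rho,\qquad R=\lfloor s\rfloor-2\ge1,\qquad\epsilon=te^{2-\delta R/6}.$$

Since $s-3\le R\le s-2$ and $c\le1/4$,

$$\mathcal E\triangleq N\epsilon+\Big(\frac2\delta\Big)^{R+2}N^2\sqrt\rho\,\log t\ \le\ e^{5/2}tN\rho^c+N^2\rho^{1/4}\log t\ \le\ 13\,tN^2\rho^c.$$

First, apply Lemma 1 with $K=[N]$, $T=G$, $F$ the set of children of $X$, and

$$J_1(A)\triangleq I(X;Y_A).$$

For $u\notin B$, use Theorem 1 with $U=Y_u$, $Z=Y_{\mathrm{pa}(u)}$, $(S_0,S_1,S_2)=(Y_A,X,Y_{<u})$, and only the index $1$ marked. Then $\Delta=D_u$ and $\mathcal J(U)=J_1(A\cup\{u\})-J_1(A)$. If $u\notin F$, also $\mathcal J(Z)=J_1(A\cup\mathrm{pa}(u))-J_1(A)$. Thus (6)–(8) give (9)–(11) with $\Delta_u=D_u$; when $p_u=1$, (11) already follows from (10).

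For $u\in B$, only (10) is required, because $B\subseteq T\setminus F$. It holds with $\Delta_u=D_u-D'_u\ge0$ by (16), as $\mathrm{pa}(u)\subseteq G_{<u}\subseteq A$. By (14), $\sum_{u\in F}\rho(u,G)\le N^2\sqrt\rho/\delta$. Since $J_1(G)=H(X)$, the lemma gives

$$H(X)\le\sum_{u\in B}(D_u-D'_u)+2\sum_{u\notin B}D_u+\mathcal E.$$

Together with (15), this shows

$$\mathcal L\le\sum_{u\notin B}D_u-\sum_{u\in B}D'_u+\mathcal E.\tag{17}$$

Second, apply Lemma 1 with $K=B$, $T=V$, $F=\partial B$, and

$$J_2(A)\triangleq\sum_{i\in M}I(Y_A;Y_i|Y_{G_{<i}}).$$

For $u\in B$ and $A\subseteq B_{<u}$, use Theorem 1 with $U=Y_u$, $Z=Y_{\mathrm{pa}(u)}$, $m=u-1$, and $S_0=Y_A$. For $i\in[u-1]$, let $S_i=Y_i$ if $i\in G$, and let $S_i$ be constant otherwise. Mark the indices in $M_{<u}$. Then $\Delta=D'_u$. The terms of $J_2$ with $i>u$ vanish on subsets of $B\cap[u]$, so the chain rule gives $\mathcal J(U)=J_2(A\cup\{u\})-J_2(A)$. If $u\notin\partial B$, it also gives $\mathcal J(Z)=J_2(A\cup\mathrm{pa}(u))-J_2(A)$. Hence (9)–(11) hold with $\Delta_u=D'_u$. By the lemma and (13),

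$$J_2(V)\le2\sum_{u\in B}D'_u+\mathcal E.$$

Because $X$ is a function of $Y_V$, the chain rule and (16) imply

$$H(X)=\sum_{u\in G}I(X;Y_u|Y_{G_{<u}})\le J_2(V)+\sum_{u\in B}(D_u-D'_u).$$

Together with (15), this shows

$$\mathcal L\le\sum_{u\in B}D'_u-\sum_{u\notin B}D_u+\mathcal E.\tag{18}$$

Adding (17) and (18) gives $\mathcal L\le\mathcal E$, which proves (12).

*Step 4: Improving the exponent.* Now choose

$$\theta=\frac\delta N(20tN^2)^{-1/c},\qquad\Lambda\triangleq\frac N{\delta\theta}.$$

Write $a=\delta^{-1}\log(2/\delta)\ge\log2$. Then $1/c=24a$, $1/\delta\le5^a$, and $20tN^2\le(5Nt)^2$. Therefore

$$2Nt\sqrt\Lambda\le(5Nt)^{2+25a}\le\Gamma.\tag{19}$$

If $\rho\ge\theta$, then $\Lambda\rho\ge1$, and both parts of the theorem follow from (4) and (19). So assume $\rho<\theta$, and form $B,M,G$ as in Step 1 with this new $\theta$.

We first show that $Y_V$ leaks little even when the nodes of $M$ are controlled adaptively. A *strategy* $\sigma$ sets each $Y_i$, $i\in M$, to a function of $Y_{B_{<i}}$, while the nodes of $B$ follow their channels. Let

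$$\mu(z)\triangleq\max_\sigma P_\sigma(Y_V=z).$$

Regard $\sigma$ as the source of a Bayesian network on $B$. A node $u\in\partial B$ has parents $\sigma$ and $B_{<u}$, and the other nodes keep their parents. The channel at $u$ is $W_u$ preceded by a deterministic map, so the bounds $t$ and $\eta_u$ remain valid. An open path from $\sigma$ to $V$, taken from its last node in $\partial B$ onward, is an open path of the original graph. By (13), the new percolation probability is at most $N\theta/\delta$. Applying (12) to this network gives

$$\log\sum_z\mu(z)\le13\,tN^2(N\theta/\delta)^c=\frac{13}{20}<\log2.\tag{20}$$

Next, fix $z$ and $\zeta>0$. Define positive functions $f_u$ of $y_{G\cap[u]}$ by $f_N=\mathbf 1\{y_V=z\}+\zeta$ and

$$f_{u-1}=\begin{cases}\sum_{y_u}W_u(y_u|y_{\mathrm{pa}(u)})\,f_u,&u\in B,\\ \max_{y_u}f_u,&u\in M,\\ f_u,&u\notin G.\end{cases}$$

This is the dynamic program for the best strategy, so $f_0=\mu(z)+\zeta$. For each $u\in B$, replace $W_u$ by its Doob transform $W_uf_u/f_{u-1}$, which is a channel with parent set $G_{<u}$. Denote the resulting network by $\tilde P$. With $g(y_G)\triangleq\prod_{u\in M}f_u/f_{u-1}\in[0,1]$, telescoping gives

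$$P(y|x)\,f_N=f_0\,\tilde P(y|x)\,g(y_G).$$

Sum over $y$ and subtract the same identity for a fixed input $x_0$. We obtain

$$P_{Y_V|X}(z|x)-P_{Y_V|X}(z|x_0)\le(\mu(z)+\zeta)\,\eta_{\mathrm{TV}}(\tilde P_{Y_G|X}).\tag{21}$$

In $\tilde P$, all parents of nodes of $B$ still lie in $G$. Hence a path from $X$ first meets $G$ in $M$, and up to and including that node it uses only unmodified channels. By Proposition 1 and (14), $\eta_{\mathrm{KL}}(\tilde P_{Y_G|X})\le\Lambda\rho$. So $\eta_{\mathrm{TV}}(\tilde P_{Y_G|X})\le\sqrt{\Lambda\rho}$ by (5), for every $z$ and $\zeta$. Insert this in (21), let $\zeta\to0$, maximize over $x$, and sum over $z$. By (20),

$$\mathcal L\le\tau_{\max}(P_{Y_V|X})-1\le2\sqrt{\Lambda\rho}.$$

In part 2, the TV case of Proposition 1 gives $\eta_{\mathrm{TV}}(\tilde P_{Y_G|X})\le\Lambda\rho$ directly, and so $\mathcal L\le2\Lambda\rho$. Both claims now follow from (19). $\square$

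The constant $\Gamma$ is large, so the theorem is intended for large networks. On small networks satisfying its hypotheses, the recursion of [1] can be tighter. The next corollary uses only the graph and the local leakage exponents, and shows that percolation also gives a lower bound on every graph.

**Corollary 1** (Worst-Case Leakage of a Graph). *Fix a directed acyclic graph, a set $V$, and numbers $t_u\in[1,t]$. Put $\eta_u=t_u-1$. Let $\mathcal L^*$ be the supremum of $\mathcal L(X\to V)$ over all finite alphabets and all channels with $\tau_{\max}(W_u)\le t_u$. Then, for every $\delta\in(0,1]$,*

$$\log\big(1+\mathrm{perc}_\eta(V)\big)\le\mathcal L^*\le\Gamma^2\,\mathrm{perc}_{\eta+\delta}(V).$$

*Proof.* The upper bound follows from (5) and part 2 of Theorem 2. For the lower bound, let all variables be binary. Node $u$ outputs the OR of its parents with probability $\min\{1,\eta_u\}$, and outputs $0$ otherwise. Its leakage exponent is at most $t_u$. If $X=0$, then $Y_V$ is identically zero. If $X=1$, then $Y_V$ is non-zero with probability $\mathrm{perc}_\eta(V)$. Hence $\tau_{\max}(P_{Y_V|X})=1+\mathrm{perc}_\eta(V)$. $\square$

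### A. Applications and Sharpness of the Bounds

*Example 1 (Noisy circuits):* Suppose that every node has at most $d$ parents and $\eta_{\mathrm{KL}}(W_u)\le\eta$, and that the Evans-Schulman condition $d\eta<1$ holds. For Boolean gates whose outputs are flipped with probability $\varepsilon$, one may take $\eta=(1-2\varepsilon)^2$ and $t=2$. Suppose that every path from $X$ to $V$ has at least $k$ edges. At most $Nd^{k-1}$ paths with $k$ nodes end in $V$. With $\delta=(1-d\eta)/(2d)$, a union bound and Theorem 2 give

$$\mathcal L(X\to V)\le\Gamma\sqrt N\Big(\frac{1+d\eta}2\Big)^{k/2}.$$

For a circuit of polynomial size with $n$ input bits and $n$ output bits, a distance $k=O(\log n)$ therefore suffices for the leakage to tend to zero. A uniform input can then be guessed with probability at most $(1+o(1))2^{-n}$. At the same distance, Proposition 1 only bounds this probability by $2^{-n}$ plus an inverse polynomial in $n$. It requires $k$ of order $n$ to reach the same conclusion.

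*Example 2 (The threshold is optimal):* Let $d\eta>1$ with $\eta\le1$, and choose $\alpha\in(0,1)$ with $\eta(1-(1-\alpha)^d)>\alpha$. As in [18], take layers of $w$ nodes. The first layer reads $X$, and each later node draws $d$ parents independently and uniformly from the preceding layer. Use the OR channels of Corollary 1, which have $\eta_{\mathrm{KL}}\le\eta$.

Let $X=1$. If a layer has at least $\alpha w$ ones, then by Hoeffding's inequality so does the next, except with probability $e^{-\Omega(w)}$. The first layer satisfies the same estimate. Hence some wiring has leakage at least $\log(3/2)$ at depth $e^{\Omega(w)}$, which is of order $N/\log N$.

*Example 3 (The form of the bound):* Fix $\eta\in(0,1)$.

- A chain of $k$ binary symmetric channels with $\eta_{\mathrm{KL}}=\eta$ has leakage $\log(1+\eta^{k/2})$. So no exponent larger than $1/2$ is valid in part 1 for all $\delta$.
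- Take $w=\lceil\eta^{-k/2}\rceil$ disjoint copies of this chain, each reading its own bit of $X$. The leakage is at least $\log2$, while $\rho\le w(\eta+\delta)^k$. For $\delta<\sqrt\eta-\eta$, the prefactor must therefore grow polynomially in $N$.
- A chain of $k$ erasure channels on $q$ letters, each passing its input with probability $\eta$, has leakage $\log(1+(q-1)\eta^k)$ and $t\le q+1$. Taking $q=\lceil\eta^{-k}\rceil+1$ shows that the prefactor must grow polynomially in $t$ when $\delta<1-\eta$.
- A single $q$-ary erasure channel that passes its input with probability $1/(q-1)$ has leakage $\log2$, although $\eta_{\mathrm{TV}}\to0$ as $q\to\infty$. So $\delta$ cannot be set to zero with any prefactor depending only on $N$ and $t$.

## V. Sharper Bounds for Layered Networks

In this section, we remove $\delta$ and find the correct prefactor for an important special case. Call a network *layered* if its nodes are partitioned into $L_1,\dots,L_k$, where the nodes of $L_1$ have $X$ as their only parent and $\mathrm{pa}(L_j)\subseteq L_{j-1}$ for $j\ge2$.

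**Theorem 3** (Layered Networks). *Consider a layered network with at most $w$ nodes in each layer. Suppose that every node has at most $d$ parents, $\tau_{\max}(W_u)\le t$, and $\eta_{\mathrm{KL}}(W_u)\le\eta$, where $0<d\eta<1$. Then*

$$\mathcal L(X\to L_k)\le C\,w\,(d\eta)^{k/2},$$

*where $C$ depends only on $d$, $\eta$, and $t$.*

The proof is in Appendix B. The leakage thus becomes small once $k$ exceeds $2\log w/\log(1/(d\eta))$ by a large constant. For $d=1$, the bound is attained up to the constant $C$, for all $w$ and $k$, by $w$ disjoint chains of binary symmetric channels. Their leakage is $w\log(1+\eta^{k/2})$.

## VI. Conclusion and Future Directions

We showed that the site percolation which controls mutual information over a Bayesian network also controls maximal leakage. The price is an arbitrarily small increase in the site probabilities, a square root, and a polynomial prefactor, and each of these is necessary. No coupling condition on the channels is required.

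Several questions remain. The degree of our polynomial grows as $\delta\to0$, and we do not know whether an absolute degree suffices with a leading constant depending on $\delta$. We also do not know whether $\delta$ can be set to zero when the node alphabets have bounded size. Finally, it would be useful to replace the width in Theorem 3 by the number of observed nodes.

## Appendix A: Proof of Theorem 1

Let $\nu$ be as in (3). By the chain rule,

$$\mathcal J(U)\le I(U;S)\le\mathbb E\log\frac{Q(U|S)}{\nu(U)}\le\Delta+\log t,$$

which is (6). Similarly, $\mathcal J(U)\le\mathcal J(U,Z)\le\mathcal J(Z)+I(U;S|Z)$. This gives (7), because

$$I(U;S|Z)=\Delta-\mathbb E\log\frac{Q(U|Z)}{W(U|Z)}\le\Delta.$$

For (8), let $\beta\triangleq\delta R/6-2$. If $\beta\le0$, then (8) follows from (6). So assume $\beta>0$, and set

$$\epsilon\triangleq te^{-\beta},\qquad\kappa\triangleq1+\frac\delta5,\qquad\gamma\triangleq\frac\kappa{\kappa-1}.$$

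Then $\kappa^2\le1+\delta/2$, $\ 1/\gamma+1/\kappa=1$, and $1/\log\kappa\le\gamma\le6/\delta$.

For non-negative vectors, define $\phi(a)\triangleq\sum_ya(y)\log a(y)$ and

$$D(a\|b)\triangleq\sum_y\Big(a(y)\log\frac{a(y)}{b(y)}-a(y)+b(y)\Big).$$

Each summand of $D$ is non-negative, jointly convex, and positively homogeneous. In particular, $D$ is subadditive in the pair $(a,b)$. Every non-negative vector martingale $(a_i)$ satisfies

$$\mathbb ED(a_i\|a_{i-1})=\mathbb E\phi(a_i)-\mathbb E\phi(a_{i-1}).\tag{22}$$

Define the random vectors

$$p_m=Q(\cdot|S),\qquad q_m=W(\cdot|Z),\qquad a_m=\min\{p_m,\kappa q_m\},\qquad b_m=p_m-a_m,$$

indexed by the letters of $U$, with the minimum taken coordinatewise. Let $p_i,q_i,a_i,b_i$ be their conditional expectations given $S_0,\dots,S_i$. Then $p_i=a_i+b_i$, $\ 0\le a_i\le\kappa q_i$, and $\Delta=\mathbb ED(p_m\|q_m)$. By subadditivity,

$$\mathcal J(U)=\sum_{i\in M}\mathbb ED(p_i\|p_{i-1})\le\sum_{i\in M}\mathbb ED(a_i\|a_{i-1})+\sum_{i\in M}\mathbb ED(b_i\|b_{i-1}).\tag{23}$$

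Since $q_i$ is the image under $W$ of the conditional law of $Z$ given $S_0,\dots,S_i$,

$$\sum_{i\in M}\mathbb ED(q_i\|q_{i-1})\le\eta_{\mathrm{KL}}(W)\,\mathcal J(Z).\tag{24}$$

*The first sum in (23).* We claim that $\gamma D(a\|q)+\kappa^2\phi(q)-\phi(a)$ is convex on the cone $0\le a\le\kappa q$. It is continuous there, so it suffices to check one coordinate in the interior. With $r=a/q\le\kappa$, its second derivative in the direction $(\dot a,\dot q)$ is

$$\frac{\gamma(\dot a-r\dot q)^2}a+\frac{\kappa^2\dot q^2}q-\frac{\dot a^2}a.$$

By Cauchy-Schwarz, $\dot a^2\le\gamma(\dot a-r\dot q)^2+\kappa r^2\dot q^2$. Also $\kappa r^2/a\le\kappa^2/q$. This proves the claim.

Jensen's inequality and (22) now give

$$\mathbb ED(a_i\|a_{i-1})\le\kappa^2\,\mathbb ED(q_i\|q_{i-1})+\gamma\big(\mathbb ED(a_i\|q_i)-\mathbb ED(a_{i-1}\|q_{i-1})\big).$$

The difference in parentheses is non-negative for every $i\in[m]$, by joint convexity of $D$. Its sum over $M$ is therefore at most $\mathbb ED(a_m\|q_m)$. This is at most $\Delta$, since each coordinate of $a_m$ lies between those of $q_m$ and $p_m$. Using (24), we obtain

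$$\sum_{i\in M}\mathbb ED(a_i\|a_{i-1})\le\kappa^2\eta_{\mathrm{KL}}(W)\,\mathcal J(Z)+\gamma\Delta.\tag{25}$$

*The second sum in (23).* The function $D(b\|\epsilon\nu)-\phi(b)$ is affine in $b$. Extending the sum to all $i\in[m]$ and using (22) gives

$$\sum_{i\in M}\mathbb ED(b_i\|b_{i-1})\le\mathbb ED(b_m\|\epsilon\nu)-\mathbb ED(b_0\|\epsilon\nu)\le\mathbb ED(b_m\|\epsilon\nu).$$

Consider a coordinate where $b_m>0$, and let $r=p_m/q_m\in(\kappa,\infty)$. Then $b_m=(r-\kappa)q_m$ and $q_m\le t\nu$, so

$$b_m\Big(\log\frac{b_m}{\epsilon\nu}-1\Big)\le q_m(r-\kappa)(\log r-1+\beta).$$

Let $\omega(r)\triangleq r\log r-r+1\ge0$. We have $(r-\kappa)(\log r-1)\le\omega(r)$: the left side is non-positive if $r\le e$, and at most $r(\log r-1)$ otherwise. The tangent line to $\omega$ at $\kappa$ gives $\omega(r)\ge(r-\kappa)\log\kappa$, so $r-\kappa\le\gamma\,\omega(r)$. The last display is therefore at most $(1+\gamma\beta)q_m\omega(r)$, and $q_m\omega(r)$ is the corresponding summand of $D(p_m\|q_m)$. Summing over coordinates yields

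$$\sum_{i\in M}\mathbb ED(b_i\|b_{i-1})\le(1+\gamma\beta)\Delta+\epsilon.\tag{26}$$

Finally, $\gamma+1+\gamma\beta\le\gamma(2+\beta)\le R$ and $\kappa^2\eta_{\mathrm{KL}}(W)\le\eta_{\mathrm{KL}}(W)+\delta/2$. Substituting (25) and (26) into (23) proves (8). $\square$

## Appendix B: Proof of Theorem 3

Let $\lambda=d\eta$. For $0<s\le1$, define

$$\Phi_s(P\|Q)\triangleq\sum_{y:P(y)>0}P(y)^{1+s}Q(y)^{-s}.$$

Write $P^x_A$ for the law of $Y_A$ given $X=x$. We first show that for each $j$ there is a PMF $Q$ on the values of layer $L_j$ such that

$$\max_x\log\Phi_1(P^x_{L_j}\|Q)\le C_0\,w\lambda^j,\tag{27}$$

where $C_0$ depends only on $d,\eta,t$. The idea is to raise $s$ gradually to $1$ over the first few layers.

Let $\psi(z)\triangleq\log(1-\eta+\eta e^{dz})$. This function is increasing and convex, with $\psi(0)=0$ and $\psi'(0)=\lambda<1$. Choose $z_*>0$ and an integer $r\ge1$ with $\psi(z_*)+(\log t)/r<z_*$. Define $s_j\triangleq\min\{j/r,1\}$, $z_1\triangleq(\log t)/r$, and

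$$z_{j+1}\triangleq\psi(z_j)+\frac{\log t}r\,\mathbf 1\{j<r\}.$$

By induction, $z_j\le z_*$ for all $j$. For $j\ge r$, convexity gives $z_{j+1}\le(\psi(z_*)/z_*)z_j$, so $\sum_jz_j<\infty$. Since $\psi(z)\le\lambda ze^{dz}$, it follows that $z_j\le C_0\lambda^j$ for a suitable $C_0$.

We construct PMFs $Q^j$ on the values of $L_j$, not depending on $x$, whose marginals satisfy

$$\Phi_{s_j}(P^x_A\|Q^j_A)\le e^{z_j|A|}\qquad\text{for all }x\text{ and all }A\subseteq L_j.\tag{28}$$

For $A$ contained in a layer, let $\nu_A$ be the product over $u\in A$ of the PMFs from (3). The nodes of a layer are conditionally independent given the preceding layer, so $P_A^x\le t^{|A|}\nu_A$. In particular, $Q^1=\nu_{L_1}$ satisfies (28).

Given $Q^j$, extend it through the channels of $L_{j+1}$ to a PMF $Q'$ on $L_j\cup L_{j+1}$. Fix $x$, and abbreviate $\Phi(S)=\Phi_{s_j}(P^x_S\|Q'_S)$, which is finite by (28). For $S\subseteq L_j\cup L_{j+1}$ and $u\in L_{j+1}\setminus S$, we have

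$$\Phi(S\cup\{u\})\le(1-\eta)\Phi(S)+\eta\,\Phi(S\cup\mathrm{pa}(u)).$$

Indeed, apply part 2 of Proposition 1 to the two conditional laws of $Y_{\mathrm{pa}(u)}$ given $Y_S=y_S$. Then multiply by $P^x_S(y_S)^{1+s_j}Q'_S(y_S)^{-s_j}$ and sum over $y_S$.

Now peel off the nodes of $A\subseteq L_{j+1}$ one at a time. If $A'$ contains each node of $A$ independently with probability $\eta$, then

$$\Phi(A)\le\mathbb E\,\Phi(\mathrm{pa}(A'))\le\mathbb E\,e^{dz_j|A'|}=e^{\psi(z_j)|A|}.$$

For $j\ge r$, take $Q^{j+1}=Q'_{L_{j+1}}$, which satisfies (28). For $j<r$, take

$$Q^{j+1}=\frac j{j+1}Q'_{L_{j+1}}+\frac1{j+1}\nu_{L_{j+1}}.$$

The AM-GM inequality gives $Q^{j+1}_A\ge(Q'_A)^{j/(j+1)}\nu_A^{1/(j+1)}$. Together with $P^x_A\le t^{|A|}\nu_A$, this implies

$$\Phi_{(j+1)/r}(P^x_A\|Q_A^{j+1})\le t^{|A|/r}\,\Phi_{j/r}(P^x_A\|Q'_A)\le e^{z_{j+1}|A|}.$$

This completes the induction and proves (27) for $j\ge r$. For $j<r$, take $Q=\nu_{L_j}$ and enlarge $C_0$.

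If $k=1$, the theorem follows from (4). Otherwise, let $j=\lfloor k/2\rfloor$. Let $K_1(m|x)$ be the channel from $X$ to $Y_{L_j}$, and let $K_2(y|m)$ be the channel from $Y_{L_j}$ to $Y_{L_k}$. Each is a layered network, so (27) provides PMFs $Q_1,Q_2$ for them. We finish with the Grothendieck-Pietsch argument [14], which here consists of two applications of Cauchy-Schwarz:

$$\sum_mK_1(m|x)K_2(y|m)\le\Phi_1\big(K_1(\cdot|x)\|Q_1\big)^{1/2}\Big(\sum_mQ_1(m)K_2(y|m)^2\Big)^{1/2},$$

$$\sum_y\Big(\sum_mQ_1(m)K_2(y|m)^2\Big)^{1/2}\le\Big(\sum_mQ_1(m)\,\Phi_1\big(K_2(\cdot|m)\|Q_2\big)\Big)^{1/2}.$$

Maximize the first inequality over $x$, sum over $y$, and apply the second. By (27),

$$\mathcal L(X\to L_k)\le\frac{C_0w}2\big(\lambda^j+\lambda^{k-j}\big)\le C_0\lambda^{-1/2}\,w\,\lambda^{k/2}.\qquad\square$$
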